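\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\btau}{\bar{\tau}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\Hist}{\mathsf{Hist}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PSpace}{\mathbf{PSpace}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem{ex}{Example}

\title{On the Complexity of Randomized SPEs in Parity Games}
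\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained existence problem for subgame-perfect equilibria (SPEs) in multiplayer parity games is $\NP$-complete when strategies are pure. We study that problem when the players may randomize. The games are unchanged: they are finite and turn-based, they have no chance vertices, and each player either wins or loses.

First, we prove that a randomized SPE almost surely generates the outcome of a pure SPE, for all Borel win-lose objectives. In parity games, constrained existence therefore remains $\NP$-complete for thresholds in $\{0,1\}$, and LTL verification of SPEs remains $\PSpace$-complete. Second, we prove that constrained existence is undecidable for rational thresholds, for SPEs as well as for Nash equilibria. This holds in one fixed game with terminal reachability objectives, so that the thresholds are the only input. That game has many players, of whom four control vertices. Third, the problem is also undecidable for finite-memory randomized strategies. The earlier undecidability results of this kind use chance vertices, numerical rewards or simultaneous moves.
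\end{abstract}

\section{Introduction}

\emph{Nash equilibria} (NEs) model rational behavior as the absence of profitable unilateral deviations. \emph{Subgame-perfect equilibria} (SPEs) require the same after every history, which rules out threats that nobody would carry out. In game theory, both notions are usually defined over randomized strategies. The algorithmic theory of SPEs in parity games has instead been built for pure strategies. Its central question is the \emph{constrained existence problem}: is there an SPE whose payoff vector lies between two given thresholds? Brice, Raskin and van den Bogaard proved that this problem is $\NP$-complete~\cite{BRB22}. Their algorithm relies on a description of all SPE outcomes by one bit per vertex, the least fixed point $\lambda^*$ of the \emph{negotiation function}.

We ask how much of that theory survives when the players can toss coins. The question matters for verification, where a guarantee about all rational behaviors of a system should not fail because one component randomizes. In neighboring models, randomization is known to be destructive. With numerical rewards, it creates equilibrium plays that no pure equilibrium has, and it makes constrained existence undecidable~\cite{UW11b}. The mechanism is a fractional outside option: a player who can secure the reward $\frac12$ will only let the game continue if the others randomize in a prescribed way. A deterministic parity game contains no such number.

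We show that the answer has two sides. Randomization creates no new plays: almost every play of a randomized SPE is consistent with $\lambda^*$. But it is undecidable which \emph{probabilities} an equilibrium can give to those plays.

The reason for the second fact is that a player only randomizes between options of equal value. Hence, as long as only players $1$ and $2$ move, the product of their expected payoffs is a martingale. We let them leave a cycle towards small subgames, in each of which that product is bounded by a linear function of the outcome distribution. Thresholds at the initial vertex force all those bounds to be tight, and this forces an exact lottery at each of the infinitely many exits. The distributions that remain form a Cantor set. Linear equations and products over that Cantor set can then simulate a counter machine.

\paragraph*{Main contributions}

We prove that in every game with Borel win-lose objectives, a randomized SPE almost surely generates the outcome of a pure SPE (Theorem~\ref{thm_support}). The statement fails as soon as a payoff can take three values (Example~\ref{ex_three}). For parity games, it follows that constrained existence of randomized SPEs with thresholds in $\{0,1\}$ is $\NP$-complete, and that their LTL verification is $\PSpace$-complete (Theorem~\ref{thm_upper}).

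We then show that rational thresholds can express systems of linear equations and products, with variables ranging over a Cantor set (Theorem~\ref{thm_systems}). We deduce that in one fixed game, the thresholds met by some randomized SPE do not form a recursively enumerable set, and likewise for NEs (Theorem~\ref{thm_undecidable}). Each objective in that game is to reach a set of terminal vertices, so it is both a B\"uchi and a coB\"uchi game. The problem stays undecidable for finite-memory strategies (Theorem~\ref{thm_finite}). In these games four players move, and the other players are there to carry thresholds. Their number is a large constant, which we do not try to optimize.

\paragraph*{Related works}

Ummels proved that pure SPEs exist in parity games~\cite{Ummels06}. Flesch and Predtetchinski characterized the outcomes of pure SPEs through an auxiliary game of proposals and deviations~\cite{FP17}. Requirements and negotiation were introduced in~\cite{BRB21} and applied to parity games in~\cite{BRB22}. The pure SPEs that we construct follow the same pattern of proposals and punishments. To extract a pure punishment from a randomized one, we use the auxiliary game of Martin's proof of Blackwell determinacy~\cite{Martin98}. The resulting Lemma~\ref{lm_trap} is a form of the known regularity of the value, see also~\cite{AFPS}.

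In games with chance vertices, Ummels and Wojtczak proved that it is undecidable whether some NE makes a given player win almost surely~\cite{UW11a}. They also showed that pure strategies suffice for NEs in which \emph{every} payoff is $0$ or $1$. Theorem~\ref{thm_support} concerns SPEs and assumes nothing about their payoffs.

The closest result to Theorem~\ref{thm_undecidable} is due to the same authors: constrained existence of randomized NEs is undecidable in deterministic turn-based games with numerical terminal rewards~\cite{UW11b}. Bouyer, Markey and Stan obtained undecidability in deterministic concurrent games~\cite{BMS14}. Hansen and S{\o}lvsten proved $\exists\mathbb{R}$-completeness for stationary equilibria, using chance vertices or numerical rewards~\cite{HS20}. For deterministic turn-based win-lose games, Alluwaym, Main and Schewe recently studied the existence of stationary SPEs~\cite{AMS26}. To our knowledge, the decidability of constrained existence with randomized strategies was not known in that class, either for NEs or for SPEs.

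The payoff process of our two main players is a \emph{bi-martingale} in the sense of Aumann and Hart~\cite{AH86}. Our ladder game adapts the four-point configuration known from their work and from Tartar's~\cite{Tartar93}. In that configuration the fractional exit points are given, whereas here they have to be enforced.

\paragraph*{Structure of the paper}

Section~\ref{sec_background} contains the definitions and the known results that we use. Section~\ref{sec_nego} describes the plays of randomized SPEs and derives the decidability results. Section~\ref{sec_arith} encodes systems of equations into thresholds, and Section~\ref{sec_undec} encodes counter machines into those systems. Two proofs are given in the appendices.

\section{Background} \label{sec_background}

\begin{defi}[Game]
A \emph{game} $G$ consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, an initial vertex $v_0$, a partition $(V_i)_{i\in\Pi}$ of $V$ into possibly empty sets, and a Borel \emph{objective} $W_i \subseteq V^\omega$ for each player $i$.

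A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one. Player $i$ \emph{wins} the plays in $W_i$ and \emph{loses} the others. We write $\last(h)$ for the last vertex of $h$, and $\Hist_i$ for the set of histories that end in $V_i$. A history is considered to extend itself.
\end{defi}

\begin{defi}[Parity game, terminal game]
In a \emph{parity game}, each player has a coloring $V \to \N$, and wins when the least color visited infinitely often is even.

A vertex is \emph{terminal} if its only successor is itself, and $T$ denotes the set of terminals. In a \emph{terminal game}, each player $i$ has a \emph{target} $T_i \subseteq T$ and wins the plays that reach it.
\end{defi}

A terminal game is a parity game. Give player $i$ the color $1$ outside $T_i$, and on $T_i$ either the color $0$ (a B\"uchi objective) or the color $2$ (a coB\"uchi objective).

\begin{defi}[Strategy]
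A \emph{strategy} $\sigma_i$ maps each $h \in \Hist_i$ to a probability distribution over the successors of $\last(h)$. It is \emph{pure} if each of those distributions is concentrated on one vertex. It has \emph{finite memory} if $\sigma_i(h)$ depends only on the state reached by some deterministic finite automaton after reading $h$.

A \emph{profile} $\bsigma$ has one strategy per player, and $\bsigma_{-i}$ omits that of player $i$. For every history $h$, even of probability zero, playing $\bsigma$ after $h$ induces a probability measure $\Prob^{\bsigma}_h$ on the plays that extend $h$. We write $\mu_i(\bsigma \mid h) = \Prob^{\bsigma}_h(W_i)$. The \emph{payoff vector} of $\bsigma$ is $\mu(\bsigma) = (\mu_i(\bsigma \mid v_0))_{i \in \Pi}$. A pure profile generates a single play, its \emph{outcome}.
\end{defi}

\begin{defi}[NE, SPE]
The profile $\bsigma$ is an \emph{SPE} if $\mu_i(\bsigma_{-i},\sigma'_i \mid h) \leq \mu_i(\bsigma \mid h)$ for every player $i$, strategy $\sigma'_i$ and history $h$. It is an \emph{NE} if this holds for $h = v_0$.
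\end{defi}

From now on, strategies and equilibria are randomized unless they are called pure.

\begin{rk}
Against a pure $\bsigma_{-i}$, a randomized deviation only generates plays that some pure deviation also generates. Hence the pure SPEs in our sense are exactly the SPEs of~\cite{BRB22}.
\end{rk}

\begin{pb}[Constrained existence] \label{pb_existence}
Given a parity game and thresholds $\bx,\by \in \Q^\Pi$, is there an SPE $\bsigma$ that \emph{meets} them, i.e. such that $\bx \leq \mu(\bsigma) \leq \by$ componentwise?
\end{pb}

\begin{pb}[Verification] \label{pb_verif}
Given a parity game, a formula $\phi$ of linear temporal logic (LTL) over $V$ and a rational $r \in (0,1]$, is there an SPE under which $\phi$ holds with probability at least~$r$?
\end{pb}

In a parity game, the least fixed point of the negotiation function is a mapping $\lambda^* : V \to \{0,1\}$. A play is \emph{$\lambda^*$-consistent} if, for each vertex $v$ that it visits with $\lambda^*(v) = 1$, it is won by the player who controls $v$. We need only the following facts about the pure case.

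\begin{thm}[\cite{BRB22}] \label{thm_pure}
In parity games, the outcomes of pure SPEs are the $\lambda^*$-consistent plays. Deciding whether a pure SPE meets given thresholds in $\{0,1\}^\Pi$ is $\NP$-complete. Deciding whether the outcome of some pure SPE satisfies a given LTL formula is $\PSpace$-complete.
\end{thm}

\section{Requirements for randomized SPEs} \label{sec_nego}

\subsection{Traps}

In a randomized SPE, a player who deviates may be punished only with some probability. In a pure SPE, the punishment must be certain, even if the player deviates infinitely often. Traps convert the first kind of punishment into the second.

\begin{defi}[Trap]
Let $\bsigma$ be a profile and let $Z$ be a set of histories. A play \emph{stays in $Z$ from $h$} if it extends $h$ and all its prefixes that extend $h$ belong to $Z$. The set $Z$ is a \emph{trap} for player $i$ at the history $g$ if:
\begin{enumerate}[label=(\alph*)]
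\item $g \in Z$;
\item if $h \in Z \cap \Hist_i$, then every history $hv$ belongs to $Z$;
\item for every $h \in Z$, the plays that stay in $Z$ from $h$ have positive $\Prob^{\bsigma}_h$-probability;
\item player $i$ loses every play that stays in $Z$ from $g$.
\end{enumerate}
\end{defi}

\begin{lm}[App.~\ref{pf_trap}] \label{lm_trap}
If $\sup_{\sigma'_i} \mu_i(\bsigma_{-i},\sigma'_i \mid g) < 1$, then there is a trap for player $i$ at $g$.
\end{lm}

\subsection{The plays generated by SPEs}

\begin{thm} \label{thm_support}
Let $\bsigma$ be an SPE in a game with Borel win-lose objectives. Then $\Prob^{\bsigma}_{v_0}$-almost every play is the outcome of a pure SPE. In a parity game, almost every play is therefore $\lambda^*$-consistent.
\end{thm}

\begin{proof}
We define a requirement on histories. For $h \in \Hist_i$, let $\lambda(h) = 1$ if $\mu_i(\bsigma \mid h) = 1$, and $\lambda(h) = 0$ otherwise. If $\lambda(h) = 0$, then Lemma~\ref{lm_trap} gives a trap for player $i$ at $h$, because $\bsigma$ is an SPE.

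Call a play $\rho$ that extends $h$ \emph{consistent from $h$} if $\rho \in W_i$ whenever $\rho$ has a prefix $g \in \Hist_i$ that extends $h$ and satisfies $\lambda(g) = 1$. For each such $g$, the plays that extend $g$ and are lost by player $i$ have $\Prob^{\bsigma}_h$-probability zero. There are countably many histories, so $\Prob^{\bsigma}_h$-almost every play is consistent from $h$. It is thus enough to show that every play $\rho$ consistent from $v_0$ is the outcome of a pure SPE.

We attach to each history $h$ a \emph{proposal} $\rho^h$, which is a play consistent from $h$. Some histories also get a \emph{label} $(i,Z)$, where $Z$ is a trap for player $i$. We maintain the invariant that if $h$ has the label $(i,Z)$, then $\rho^h$ stays in $Z$ from $h$.

The history $v_0$ has the proposal $\rho$ and no label. Let $h \in \Hist_j$. If $hv$ is a prefix of $\rho^h$, then it inherits the proposal of $h$ and its label, if any. Otherwise player $j$ has deviated, and we apply the first of the following cases that holds.
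\begin{enumerate}
\item If $h$ has a label $(j,Z)$ for that same player $j$, then $hv$ inherits it.
\item If $\lambda(h) = 0$, then $hv$ gets a new label $(j,Z)$, where $Z$ is a trap for $j$ at $h$.
\item Otherwise, $hv$ has no label.
\end{enumerate}
In the first two cases we have $h \in Z$, hence $hv \in Z$ by (b). By (c), some play both stays in $Z$ from $hv$ and is consistent from $hv$, and we take it as $\rho^{hv}$. In the third case we take any play consistent from $hv$.

Let $\btau$ be the pure profile that always follows the current proposal. After $h$, it generates $\rho^h$. Suppose that player $j$ loses $\rho^h$, and let $\pi \neq \rho^h$ be a play that $j$ can obtain against $\btau_{-j}$ after $h$. The longest common prefix $g$ of $\pi$ and $\rho^h$ belongs to $\Hist_j$, and $\lambda(g) = 0$ because $\rho^h$ is consistent from $h$. So the next prefix of $\pi$ has a label $(j,Z)$. All longer prefixes inherit it, since only $j$ deviates.

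When that label was created, $Z$ was chosen as a trap at some prefix $g'$ of $g$, and all the prefixes of $\pi$ longer than $g'$ carry the label. By (a) and the invariant, $\pi$ stays in $Z$ from $g'$. By (d), player $j$ loses $\pi$. Hence $\btau$ is a pure SPE with outcome $\rho$. The last claim follows from Theorem~\ref{thm_pure}.
\end{proof}

\begin{ex} \label{ex_three}
The theorem needs win-lose objectives. Let player $1$ choose between taking the reward $\frac12$ and handing over to an indifferent player, who then gives her the reward $0$ or $1$. There is an SPE in which she hands over and he tosses a fair coin. It gives her the reward $0$ with probability $\frac12$, whereas no pure NE gives her that reward.
\end{ex}

\subsection{Upper bounds}

\begin{thm} \label{thm_upper}
For randomized SPEs in parity games, Problem~\ref{pb_existence} restricted to thresholds in $\{0,1\}^\Pi$ is $\NP$-complete, and Problem~\ref{pb_verif} is $\PSpace$-complete.
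\end{thm}

\begin{proof}
If an SPE meets thresholds in $\{0,1\}^\Pi$, then almost all its plays have a payoff vector between those thresholds. By Theorem~\ref{thm_support}, one of them is the outcome of a pure SPE. Likewise, if $\phi$ holds with positive probability under an SPE, then it holds on the outcome of a pure SPE, under which it has probability $1$. Both problems therefore have the same answers as their pure versions, and Theorem~\ref{thm_pure} applies.
\end{proof}

\begin{rk}
By Theorem~\ref{thm_support}, the payoff vectors of SPEs have the same convex hull as those of pure SPEs. Any one linear criterion, such as the expected number of winners, is thus optimized by a pure SPE. The next sections show how complicated the set of payoff vectors can be inside that convex hull.
\end{rk}

\section{Equilibria and systems of equations} \label{sec_arith}

All the games of this section are terminal games. Their vertices are controlled by players $0$, $1$, $2$ and $3$. Player $0$ has an empty target and controls the terminals. Any further player controls no vertex and is called an \emph{observer}. A terminal belongs to no target unless we say so.

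\subsection{Balanced profiles}

We first reduce the equilibrium conditions to indifference conditions.

\begin{defi}[Balanced profile]
A profile $\bsigma$ is \emph{balanced} if it reaches $T$ almost surely, and if $\mu_i(\bsigma \mid hv) = \mu_i(\bsigma \mid h)$ whenever $h \in \Hist_i$ and $hv$ has positive probability.
\end{defi}

The second condition is vacuous for player $0$. A balanced profile need not be an equilibrium, because an unused edge may be profitable. We remove that possibility by giving player $0$ a veto.

\begin{defi}[$G^+$]
The game $G^+$ is obtained from $G$ as follows. We add a terminal $\bot$. We subdivide each edge $uv$ with $u \notin T$ by a vertex $[uv]$ of player $0$, which also has an edge to $\bot$. We add an observer whose target is the set $T$ of the original terminals.
\end{defi}

\begin{lm}[App.~\ref{pf_veto}] \label{lm_veto}
For every vector $\bar z$, the following are equivalent:
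\begin{enumerate}[label=(\roman*)]
\item $G$ has a balanced profile with payoff vector $\bar z$;
\item $G^+$ has an SPE with payoff vector $(\bar z,1)$;
\item $G^+$ has an NE with payoff vector $(\bar z,1)$.
\end{enumerate}
The equivalence also holds when all three profiles are required to have finite memory.
\end{lm}

\subsection{Products and forced lotteries}

\begin{defi}[Product gadget]
The root of the \emph{product gadget} belongs to player $3$. It has two successors $\ell$ and $r$, which belong to player $0$. The successors of $\ell$ are the terminals $\ell^+,\ell^-$, and those of $r$ are the terminals $r^+,r^-$. The target of player $3$ is $\{\ell^+,r^+\}$.
\end{defi}

If player $3$ uses both edges in a balanced profile, then player $0$ must choose the sign $+$ with the same probability on both sides. The distributions of balanced profiles on $(\ell^+,\ell^-,r^+,r^-)$ are therefore exactly
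\begin{equation} \label{eq_product}
\big(s\theta,\ s(1-\theta),\ (1-s)\theta,\ (1-s)(1-\theta)\big), \qquad s,\theta \in [0,1].
\end{equation}
The three numbers $s$, $\theta$ and $s\theta$ are linear functions of that distribution.

The next gadgets carry \emph{weights} on their terminals. Weights only serve the analysis and do not affect any payoff.

\begin{defi}[Exit gadget]
Let $q = (q_1,q_2)$ be a pair of positive rationals with $q_1+q_2 \in \{\frac12,1\}$. The \emph{exit gadget} for $q$ is defined as follows.
\begin{itemize}
\item If $q_1+q_2 = 1$, it is a vertex of player $0$ with two terminal successors. The first is in $T_1$ and has weight $q_2^2$. The second is in $T_2$ and has weight $q_1^2$.
\item If $q_1+q_2 = \frac12$, it is a product gadget in which, moreover, $\ell^+ \in T_1$ and $r^- \in T_2$. The terminals $\ell^+,\ell^-$ have weight $q_2^2$, and the terminals $r^+,r^-$ have weight $q_1^2$.
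\end{itemize}
\end{defi}

\begin{lm} \label{lm_exit}
Consider a balanced profile in the exit gadget for $q$. Let $y = (y_1,y_2)$ be the payoffs of players $1$ and $2$, and let $w$ be the expected weight. Then $y_1y_2 \leq w$, and equality implies $y = q$. Some balanced profile achieves equality.
\end{lm}

\begin{proof}
We use the identity $s(1-c)^2 + (1-s)c^2 = s(1-s) + (s-c)^2$.

In the first gadget, let $s$ be the probability of the first terminal and let $c = q_1$. Then $y = (s,1-s)$ and $w - y_1y_2 = (s-c)^2$, which vanishes exactly when $y = q$.

In the second gadget, write the distribution as in~\eqref{eq_product} and let $c = 2q_1 \in (0,1)$. Then $y = (s\theta,(1-s)(1-\theta))$, and
\[
w - y_1y_2 = \tfrac14 (s-c)^2 + s(1-s)\left(\theta - \tfrac12\right)^2 .
\]
This vanishes exactly when $s = c$ and $\theta = \frac12$, in which case $y = q$.
\end{proof}

\subsection{The ladder game}

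Let $B \geq 3$ be an integer and let $\alpha = 1/B$. We consider the Cantor set
\[
K_B = \Big\{ \sum_{n \in S} \alpha^n \ \Big|\ S \subseteq \N \text{ contains no two consecutive integers} \Big\}.
\]
Such a sum is an expansion in base $B$, so it is rational if and only if $S$ is ultimately periodic. For $j \in \{1,2\}$, let
\[
s_j = \frac{2+\alpha^j}{2+2\alpha^j} \qquad\text{and}\qquad a_j = s_j - \frac{7}{16}.
\]
These numbers satisfy $\frac38 < a_1 < a_2 < \frac{9}{16}$ and $(1-s_j)/(s_j - \frac12) = \alpha^j$.

\begin{defi}[Ladder game]
The \emph{ladder game} has a cycle $u_1u_2u_3u_4u_5u_1$ and starts in $u_1$. Each $u_k$ has one more edge, which leads to its own exit gadget, for the point $q^k$ given below.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
vertex & $u_1$ & $u_2$ & $u_3$ & $u_4$ & $u_5$ \\ \hline
player & $1$ & $2$ & $1$ & $1$ & $2$ \\ \hline
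$q^k$ & $(\frac38,\frac18)$ & $(\frac1{16},\frac7{16})$ & $(a_1,1-a_1)$ & $(a_2,1-a_2)$ & $(\frac58,\frac38)$ \\ \hline
\end{tabular}
\end{center}
A profile is \emph{tight} if it is balanced, gives players $1$ and $2$ the payoffs $o = (\frac38,\frac38)$, and has expected weight $\frac{9}{64}$.
\end{defi}

Let $D_k$ be the line through $q^k$ on which the payoff of the owner of $u_k$ is constant. The lines $D_1,D_3,D_4$ are vertical, and $D_2,D_5$ are horizontal. The \emph{ladder} $\Lambda$ is the part of those five lines that lies in the rectangle $[\frac38,a_2] \times [\frac38,\frac7{16}]$, see Figure~\ref{fig_ladder}. Each $D_k \cap \Lambda$ is a segment, every crossing of two of the lines lies in $\Lambda$, and no point $q^k$ lies in $\Lambda$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,scale=0.9]
\draw[thick,->] (0,0) -- (0,1.5);
\draw[thick,->] (0,1.5) -- (2.5,1.5);
\draw[thick,->] (2.5,1.5) -- (4,1.5);
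\draw[thick,->] (2.5,1.5) -- (2.5,0);
\draw[thick,->] (4,1.5) -- (4,0);
\draw[thick,->] (4,0) -- (2.5,0);
\draw[thick,->] (2.5,0) -- (0,0);
\draw[dashed] (0,-1.1) -- (0,0);
\draw[dashed] (-1.8,1.5) -- (0,1.5);
\draw[dashed] (2.5,3) -- (2.5,1.5);
\draw[dashed] (4,2.1) -- (4,1.5);
\draw[dashed] (6,0) -- (4,0);
\fill (0,-1.1) circle (2pt) node[right] {$q^1$};
\fill (-1.8,1.5) circle (2pt) node[above] {$q^2$};
\fill (2.5,3) circle (2pt) node[right] {$q^3$};
\fill (4,2.1) circle (2pt) node[right] {$q^4$};
\fill (6,0) circle (2pt) node[above] {$q^5$};
\node[left] at (0,0) {$o$};
\end{tikzpicture}
\caption{The ladder $\Lambda$ in the payoff plane of players $1$ and $2$ (not to scale).}
\label{fig_ladder}
\end{figure}

\begin{lm} \label{lm_ladder}
There is a rational $\kappa > 0$, computable from $B$, with the following property. Over all tight profiles, the probability of leaving the cycle at $u_4$ takes exactly the values $\kappa X$ with $X \in K_B$. Over tight finite-memory profiles, it takes exactly the values $\kappa X$ with $X \in K_B \cap \Q$.
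\end{lm}

\begin{proof}
Fix a tight profile. Let $h_n$ be the history that follows the cycle for $n$ steps, let $m_n$ be its probability, and let $e_n = m_n - m_{n+1}$. Since a terminal is reached almost surely, $m_n$ tends to $0$. Let $z^n \in [0,1]^2$ be the payoffs of players $1$ and $2$ after $h_n$. Let $y^n$ be their payoffs, and $w^n$ the expected weight, after $h_n$ followed by the exit edge. Then $z^0 = o$ and
\begin{equation} \label{eq_mass}
m_n z^n = e_n y^n + m_{n+1} z^{n+1}.
\end{equation}

\emph{The exits are forced.} Let $i$ control $\last(h_n)$. Since the profile is balanced, $y^n_i = z^n_i$ if $e_n > 0$, and $z^{n+1}_i = z^n_i$ if $m_{n+1} > 0$. Multiplying the other coordinate of~\eqref{eq_mass} by $z^n_i$ gives
\[
m_n z^n_1 z^n_2 = e_n y^n_1 y^n_2 + m_{n+1} z^{n+1}_1 z^{n+1}_2 .
\]
When $e_n > 0$, the profile induced in the exit gadget is balanced. Summing over $n$ and applying Lemma~\ref{lm_exit}, we get
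\begin{equation} \label{eq_tight}
\frac{9}{64} = \sum_n e_n y^n_1 y^n_2 \leq \sum_n e_n w^n .
\end{equation}
The right-hand side is the expected weight, which is $\frac9{64}$. By Lemma~\ref{lm_exit} again, $y^n = q^k$ whenever $e_n > 0$ and $\last(h_n) = u_k$. Equation~\eqref{eq_mass} becomes
\begin{equation} \label{eq_move}
m_{n+1}(z^{n+1} - q^k) = m_n (z^n - q^k), \qquad\text{where } u_k = \last(h_n).
\end{equation}
Suppose that $m_n > 0$ and $z^n \neq q^k$. Then $m_{n+1} > 0$. If $e_n = 0$, then $z^{n+1} = z^n$. If $e_n > 0$, then $z^n \in D_k$, and the point moves along $D_k$, away from $q^k$.

\emph{The point $z^n$ stays in $\Lambda$.} Suppose that it leaves $\Lambda$ for the first time, by a move along $D_k$. It is then on the open half-line of $D_k$ that lies beyond $\Lambda$, as seen from $q^k$. That half-line meets none of the other four lines, and contains none of the five points $q^l$. By induction, all later moves are along $D_k$ and stay on that half-line. By~\eqref{eq_move}, the vector $m_n(z^n - q^k)$ is then eventually constant and nonzero. This is impossible, since $z^n$ is bounded and $m_n$ tends to $0$.

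\emph{Laps.} The point therefore follows the arrows of Figure~\ref{fig_ladder}. From $o$ it goes up, then right to $(a_j,\frac7{16})$ for some $j \in \{1,2\}$, then down, then left to $o$. We call this a \emph{lap of type $j$}. A side may take several moves, but each corner at which the point turns is one of the $z^n$.

Add the two coordinates of~\eqref{eq_move}. Moves up and right preserve $m_n(z^n_1+z^n_2-\frac12)$, and moves down and left preserve $m_n(1-z^n_1-z^n_2)$. The sum of the coordinates is $\frac34$ at $o$ and $s_j$ at $(a_j,\frac7{16})$. So a lap of type $j$ multiplies $m_n$ by
\[
\frac{1/4}{s_j - 1/2} \cdot \frac{1-s_j}{1/4} = \alpha^j .
\]
An unfinished lap could be completed by further moves, which only decrease $m_n$, so it multiplies $m_n$ by at least $\alpha^2$. As $m_n$ tends to $0$, infinitely many laps are completed. Let $j_0,j_1,\dots$ be their types.

The cycle is left at $u_4$ only while the point goes down in a lap of type $2$. If that lap starts with $m_n = m$, the same two invariants show that $m_n$ decreases along that side by $\kappa m$, where
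\[
\kappa = \frac{1/4}{s_2 - 1/2}\left(1 - \frac{1-s_2}{1-s_2+1/16}\right) > 0 .
\]
The probability of leaving at $u_4$ is thus $\kappa \sum_{n \in S} \alpha^n$, where $S = \{ j_0 + \dots + j_{l-1} \mid j_l = 2\}$. The characteristic word of $S$ is the image of $j_0j_1\dots$ under the substitution $1 \mapsto 0$, $2 \mapsto 10$. This is a bijection from $\{1,2\}^\omega$ to the sets with no two consecutive integers, and it preserves ultimate periodicity in both directions.

If the profile has finite memory, then $z^n$ is determined by the vertex and the memory states reached after $h_n$. The sequence $(z^n)_n$ is then ultimately periodic, hence so are $(j_l)_l$ and $S$.

\emph{Every sequence of laps occurs.} Given $(j_l)_l$, define points $z^n$ by performing the $l$-th lap during the $l$-th passage around the cycle. Each side takes one move, and there is no move at the unused vertex among $u_3,u_4$. Define $m_n$ by $m_0 = 1$ and~\eqref{eq_move}. This sequence is positive and non-increasing, and it tends to $0$.

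After $h_n$, let the profile stay in the cycle with probability $m_{n+1}/m_n$. In the exit gadgets, let it achieve equality in Lemma~\ref{lm_exit}. Then~\eqref{eq_mass} holds, so $m_nz^n = \sum_{l \geq n} e_l y^l$, and $z^n$ is indeed the pair of payoffs after $h_n$. Each move at $u_k$ takes place on $D_k$, so the profile is balanced. The computation~\eqref{eq_tight} now holds with equality, so the profile is tight. Its probabilities depend only on the current vertex and on the type of the current lap. It thus has finite memory when $(j_l)_l$ is ultimately periodic.
\end{proof}

\subsection{From equations to thresholds}

\begin{defi}[$B$-system]
A \emph{$B$-system} has finitely many \emph{Cantor variables}, which range over $K_B$, and finitely many \emph{product triples} of variables, which range over $\{(s,\theta,s\theta) \mid s,\theta \in [0,1]\}$. It requires the vector $\bar\xi$ of all those variables to satisfy $A\bar\xi = \bar b$, where the matrix $A$ and the vector $\bar b$ are rational.
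\end{defi}

\begin{thm} \label{thm_systems}
Given $B$, the variables and the matrix $A$, one can construct a terminal game in which at most four players control vertices, with the following property. From each rational vector $\bar b$ one can compute rational thresholds such that:
\begin{itemize}
\item the system has a solution iff some SPE meets the thresholds, iff some NE does;
\item it has a solution whose Cantor variables are rational iff some finite-memory SPE meets the thresholds, iff some finite-memory NE does.
\end{itemize}
\end{thm}

\begin{proof}
Let $G_1$ be the game in which player $0$ first chooses among $k$ disjoint components: one ladder game per Cantor variable, and one product gadget per product triple. A profile that enters each component with probability $1/k$ is balanced iff it is balanced in each component.

Let $T$ be the set of terminals of $G_1$, and let $(p_t)_{t \in T}$ be the distribution of a balanced profile. Entering each component with probability $1/k$ is expressed by rational linear equations in $p$. Under those equations, so is tightness in each ladder game. Moreover, by Lemma~\ref{lm_ladder} and~\eqref{eq_product}, each variable is represented by a rational linear function of $p$, and those functions jointly take exactly the allowed values. So the system has a solution iff $G_1$ has a balanced profile that satisfies finitely many equations
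\begin{equation} \label{eq_linear}
\sum_{t \in T} c_{lt}\, p_t = d_l \qquad (l = 1,\dots,L).
\end{equation}
It has a solution with rational Cantor variables iff that profile can be chosen with finite memory. Only the numbers $d_l$ depend on $\bar b$. Since $\sum_t p_t = 1$, we can add a constant to all the coefficients of an equation and to its right-hand side. After scaling, we may thus assume that all the $c_{lt}$ are integers between $0$ and some $C$.

We now turn~\eqref{eq_linear} into thresholds. The game $G_2$ has a new initial vertex of player $0$. Its successors are the initial vertex of $G_1$ and, for each $t \in T$, new terminals $t', t^1,\dots,t^C$. Let $\epsilon = 1/(|T|+C)$. We add the following observers, and set both thresholds of each of them to the value shown.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
target & one observer for each & payoff \\ \hline
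$T$ & (a single observer) & $\epsilon$ \\
$\{t,t'\}$ & $t \in T$ & $\epsilon$ \\
$\{t',t^a\}$ & $t \in T$ and $1 \leq a \leq C$ & $\epsilon$ \\
$\{t^a \mid t \in T,\ 1 \leq a \leq c_{lt}\}$ & $1 \leq l \leq L$ & $\epsilon d_l$ \\ \hline
\end{tabular}
\end{center}
Players $0$ to $3$ have the trivial thresholds $0$ and $1$.

A balanced profile that meets these thresholds enters $G_1$ with probability $\epsilon$, and induces there a balanced profile with some distribution $p$. It must reach $t'$ with probability $\epsilon(1-p_t)$, hence each $t^a$ with probability $\epsilon p_t$. The last row then says that $p$ satisfies~\eqref{eq_linear}.

Conversely, take a balanced profile of $G_1$ that satisfies~\eqref{eq_linear}. The probabilities just listed add up to $\epsilon + \epsilon(|T|-1) + \epsilon C = 1$. Player $0$ can therefore use them at the new initial vertex, which gives a balanced profile of $G_2$ that meets the thresholds.

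Both directions preserve finite memory. By Lemma~\ref{lm_veto}, the game $G_2^+$ is as required, with both thresholds of its new observer set to $1$.
\end{proof}

\section{Undecidability} \label{sec_undec}

A $B$-system has bounded variables and no strict inequalities, so it cannot directly ask for a finite computation. We encode an infinite one in the digits of its variables. Linear equations will describe the run of a finite transducer. Products will send the output of that transducer back to its input at later positions, which gives it an unbounded memory.

\subsection{Counter machines and convolutions}

A \emph{two-counter machine} has finitely many control states, one initial and one halting. In a non-halting state, the state and the set of counters equal to zero determine the next state and updates $d_1,d_2 \in \{-1,0,1\}$ of the counters. A counter equal to zero is never decremented. By Minsky's theorem~\cite{Minsky67}, there is a machine $\mathcal M$ for which the set of $N \in \N$ such that $\mathcal M$ halts from the counter values $(N,0)$ is complete for the recursively enumerable sets. We fix such a machine.

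Given $N$, let $c_{1,k}$ and $c_{2,k}$ be the counter values after $k$ steps, and let $c_{0,k} = 0$. The index $k$ ranges over the configurations of the computation, so it is bounded iff $\mathcal M$ halts. For $j \in \{0,1,2\}$, define
\[
R_0 = 4N+4, \qquad R_{k+1} = 2R_k+1, \qquad P_{j,k} = R_k + c_{j,k}.
\]
Note that $c_{j,k} \leq N+k \leq R_k/4$. For $p \in \{0,1\}$, let $\chi_{j,p} : \N \to \{0,1\}$ be the characteristic sequence of $\{P_{j,k} \mid k \equiv p \bmod 2\}$. Let $\eta_{j,p}$ be the convolution
\[
\eta_{j,p}(n) = \sum_{a+b=n} \chi_{0,p}(a)\,\chi_{j,p}(b).
\]

\begin{lm} \label{lm_conv}
The sequences $\eta_{j,p}$ take their values in $\{0,1,2\}$. Moreover, for each index $k \equiv p \bmod 2$:
\begin{itemize}
\item the least $n \geq R_k$ with $\eta_{0,p}(n) = 1$ is $2R_k$;
\item the least $n \geq 2R_k$ with $\eta_{j,p}(n) \neq 0$ is $2R_k + c_{j,k}$.
\end{itemize}
\end{lm}

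\begin{proof}
The number $\eta_{j,p}(n)$ counts the pairs $(l,l')$ of indices of parity $p$ such that $R_l + P_{j,l'} = n$. Take such a pair and let $k = \max(l,l')$. If $l \neq l'$, then $R_{\min(l,l')} \leq R_k/4$, so $R_k \leq n \leq \frac32 R_k$. If $l = l'$, then $n = 2R_k + c_{j,k} \leq \frac94 R_k$.

Since $R_{k+2} > 4R_k$, the integer $n$ determines $k$, and the second item follows. Both $R_l$ and $P_{j,l}$ increase strictly with $l$. So for a given $n$, at most one pair has $l = k$ and at most one has $l' = k$, which gives $\eta_{j,p}(n) \leq 2$. For $j = 0$, the pairs with $l \neq l'$ come in symmetric couples. Hence $\eta_{0,p}(n) = 1$ exactly when $n = 2R_k$ for an index $k$ of parity $p$, which gives the first item.
\end{proof}

We now define a deterministic finite transducer $\mathcal T$, which does not depend on $N$. At each time $n \in \N$, it reads a digit in $\{0,1,2\}$ on each of six \emph{feedback tracks} $(j,p)$, and a bit on each of three \emph{start tracks} $j$. In the same step, it writes a bit on each of six \emph{output tracks} $(j,p)$. It \emph{marks} a track when it writes $1$ there, and it writes $0$ by default.

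The transducer stores the parity of $n$ and works in rounds. In each round it writes one mark for each $j \in \{0,1,2\}$, and the round ends when all three are written.
\begin{itemize}
\item In round $0$, it stores the initial state of $\mathcal M$. It marks the output track $(j,0)$ when it first reads $1$ on the start track $j$.
\item At the end of round $k$, it knows $p = k \bmod 2$ and a state of $\mathcal M$. If that state is halting, it \emph{stops}, and writes only zeros from then on. Otherwise, it treats counter $j$ as zero iff the marks for $j$ and for $0$ were simultaneous in that round. It stores the next state of $\mathcal M$ and the updates $d_1,d_2$, and sets $d_0 = 0$.
\item In round $k+1$, it waits until it reads the digit $1$ on the feedback track $(0,p)$. From that time on, that time included, it waits for each $j$ for the first nonzero digit on the feedback track $(j,p)$. It marks the output track $(j,1-p)$ exactly $1+d_j$ steps after reading that digit.
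\end{itemize}
All delays are $0$, $1$ or $2$, so finitely many states suffice. These rules define a run on every input.

The \emph{intended input} for $N$ carries $\eta_{j,p}$ on the feedback track $(j,p)$, and a single $1$, at time $P_{j,0}$, on the start track $j$. The \emph{intended run} is the run of $\mathcal T$ on that input.

\begin{lm} \label{lm_intended}
The intended run writes $\chi_{j,p}$ on each output track $(j,p)$. It stops iff $\mathcal M$ halts from $(N,0)$.
\end{lm}

\begin{proof}
We show by induction that in round $k$, the transducer stores the state of $\mathcal M$ after $k$ steps and writes its marks at the times $P_{j,k}$. This is clear for $k = 0$. If it holds for $k$, then the zero tests are correct, and round $k$ ends at a time between $R_k$ and $\frac54R_k$. If $\mathcal M$ has not halted, then by Lemma~\ref{lm_conv} the first wait of round $k+1$ ends at time $2R_k$. The mark for $j$ is then written at time $2R_k + c_{j,k} + 1 + d_j = P_{j,k+1}$.
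\end{proof}

\subsection{A system with a unique solution}

Let $\Delta$ be the set of transitions of $\mathcal T$. Let $B = 2|\Delta|+1 \geq 5$ and $\alpha = 1/B$. For a bounded sequence $f$, write $\val(f) = \sum_n f(n)\alpha^n$. If $f$ and $f'$ take their values in $\{0,\dots,|\Delta|\}$ and first differ at position $n$, then
\begin{equation} \label{eq_gap}
|\val(f) - \val(f')| \geq \alpha^n \left(1 - \frac{|\Delta|}{B-1}\right) = \frac{\alpha^n}{2}.
\end{equation}
In particular, $\val$ is injective on such sequences.

The $B$-system $\mathcal S_N$ has one Cantor variable $X_e$ for each $e \in \Delta$. To each track we associate the linear form $\sum_e f_e X_e$, where $f_e$ is the digit that $e$ reads or writes on that track. We write $F_{j,p}$, $I_j$ and $O_{j,p}$ for the forms of the feedback, start and output tracks respectively. Let $\delta_s$ be $1$ if $s$ is the initial state of $\mathcal T$, and $0$ otherwise. The equations are:
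\begin{align}
\sum_{e \in \Delta} X_e &= \frac{1}{1-\alpha}, \label{eq_one}\\
\sum_{e \text{ from } s} X_e &= \delta_s + \alpha \sum_{e \text{ to } s} X_e && \text{for each state $s$ of $\mathcal T$}, \label{eq_run}\\
I_j &= \alpha^{P_{j,0}} && \text{for each $j$}, \label{eq_start}\\
F_{j,p} &= O_{0,p} \cdot O_{j,p} && \text{for each $(j,p)$}. \label{eq_feedback}
\end{align}
Formally, \eqref{eq_feedback} stands for three linear equations that identify $(O_{0,p},O_{j,p},F_{j,p})$ with a product triple. The integer $N$ occurs only in the right-hand sides of~\eqref{eq_start}.

A run $e_0e_1\dots$ of $\mathcal T$ is \emph{encoded} by the values $X_e = \sum_{n \,:\, e_n = e} \alpha^n$. The form of each track then evaluates to $\val(f)$, where $f$ is the content of that track.

\begin{lm} \label{lm_unique}
The system $\mathcal S_N$ has exactly one solution, which is the encoding of the intended run.
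\end{lm}

\begin{proof}
Since $\mathcal T$ stores the parity of the time, no transition is used twice in a row. The encoding of the intended run thus has its values in $K_B$, and it satisfies \eqref{eq_one}, \eqref{eq_run} and \eqref{eq_start}. By Lemma~\ref{lm_intended}, we have $O_{j,p} = \val(\chi_{j,p}) \leq 2\alpha^4 \leq 1$. Equation~\eqref{eq_feedback} holds because $\val$ maps convolutions to products.

Conversely, take a solution, and write $X_e = \sum_{n \in S_e} \alpha^n$. By~\eqref{eq_one} and the injectivity of $\val$, each $n$ belongs to exactly one set $S_e$, say for $e = e_n$. By~\eqref{eq_run} and injectivity, $e_0$ leaves the initial state, and each $e_{n+1}$ starts where $e_n$ ends. So the solution encodes a run. By~\eqref{eq_start}, its start tracks are the intended ones. It therefore writes no mark before time $R_0 \geq 4$, and its values $O_{j,p}$ are also at most $2\alpha^4$.

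Suppose that its input is not the intended one, and let $n$ be the first time at which the two inputs differ. The difference is on some feedback track $(j,p)$, so by~\eqref{eq_gap} the two values of $F_{j,p}$ differ by at least $\alpha^n/2$. On the other hand, $\mathcal T$ is deterministic, so the two runs have the same outputs before time $n$. The two values of each output form thus differ by at most $2\alpha^n$. By~\eqref{eq_feedback}, the two values of $F_{j,p}$ differ by at most
\[
2 \cdot 2\alpha^4 \cdot 2\alpha^n = 8\alpha^{n+4} < \alpha^n/2,
\]
a contradiction. Hence the run is the intended one.
\end{proof}

\subsection{Lower bounds}

\begin{thm} \label{thm_undecidable}
There is a fixed terminal game, in which four players control vertices, such that the set of rational thresholds met by some randomized SPE is not recursively enumerable. The same holds for randomized NEs. In particular, Problem~\ref{pb_existence} is undecidable, already for B\"uchi games and for coB\"uchi games.
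\end{thm}

\begin{proof}
Add to $\mathcal S_N$ the equation $X_e = 0$ for each transition $e$ that leaves a state in which $\mathcal T$ has stopped. By Lemmas~\ref{lm_intended} and~\ref{lm_unique}, the resulting system has a solution iff $\mathcal M$ does not halt from $(N,0)$. Its base, variables and matrix do not depend on $N$. Theorem~\ref{thm_systems} therefore gives one game, and thresholds computable from $N$, that are met by an SPE iff they are met by an NE, iff $\mathcal M$ does not halt from $(N,0)$.
\end{proof}

\begin{thm} \label{thm_finite}
There is a fixed terminal game, in which four players control vertices, for which it is undecidable whether given rational thresholds are met by some finite-memory randomized SPE. The same holds for finite-memory randomized NEs.
\end{thm}

\begin{proof}
Consider the unique solution of $\mathcal S_N$. If $\mathcal M$ halts from $(N,0)$, then the intended input is eventually zero. The intended run is then ultimately periodic, and all the $X_e$ are rational.

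Otherwise, $\chi_{0,0}$ has infinitely many ones, separated by unbounded gaps, so $O_{0,0} = \val(\chi_{0,0})$ is irrational. Since $O_{0,0}$ is a sum of variables $X_e$, one of them is irrational. The second item of Theorem~\ref{thm_systems} thus reduces the halting problem of $\mathcal M$ to both problems.
\end{proof}

\begin{rk}
Both theorems hold with lower thresholds only. The observer added in $G^+$ already requires the original terminals to be reached almost surely. To fix the payoff of another observer to $d$, give it the lower threshold $d$, and add an observer with the complementary target and the lower threshold $1-d$.
\end{rk}

\begin{thebibliography}{99}

\bibitem{AMS26} M.~Alluwaym, J.~C.~A. Main, and S.~Schewe. Simple Nash equilibria for qualitative multiplayer games. In \emph{MFCS}, 2026. arXiv:2607.07151.

\bibitem{AFPS} G.~Ashkenazi-Golan, J.~Flesch, A.~Predtetchinski, and E.~Solan. Regularity of the minmax value and equilibria in multiplayer Blackwell games. arXiv preprint, 2022.

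\bibitem{AH86} R.~J. Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel Journal of Mathematics}, 54:159--180, 1986.

\bibitem{BMS14} P.~Bouyer, N.~Markey, and D.~Stan. Mixed Nash equilibria in concurrent terminal-reward games. In \emph{FSTTCS}, 2014.

\bibitem{BRB21} L.~Brice, J.-F. Raskin, and M.~van den Bogaard. Subgame-perfect equilibria in mean-payoff games. In \emph{CONCUR}, 2021. arXiv:2101.10685.

\bibitem{BRB22} L.~Brice, J.-F. Raskin, and M.~van den Bogaard. On the complexity of SPEs in parity games. In \emph{CSL}, 2022. arXiv:2107.07458.

\bibitem{FP17} J.~Flesch and A.~Predtetchinski. A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. \emph{Mathematics of Operations Research}, 42(4), 2017.

\bibitem{HS20} K.~A. Hansen and S.~C. S{\o}lvsten. $\exists\mathbb{R}$-completeness of stationary Nash equilibria in perfect information stochastic games. In \emph{MFCS}, 2020. arXiv:2006.08314.

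\bibitem{Martin75} D.~A. Martin. Borel determinacy. \emph{Annals of Mathematics}, 102:363--371, 1975.

\bibitem{Martin98} D.~A. Martin. The determinacy of Blackwell games. \emph{Journal of Symbolic Logic}, 63(4):1565--1581, 1998.

\bibitem{Minsky67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Tartar93} L.~Tartar. Some remarks on separately convex functions. In \emph{Microstructure and Phase Transition}. Springer, 1993.

\bibitem{Ummels06} M.~Ummels. Rational behaviour and strategy construction in infinite multiplayer games. In \emph{FSTTCS}, 2006.

\bibitem{UW11b} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in limit-average games. In \emph{CONCUR}, 2011. arXiv:1109.6220.

\bibitem{UW11a} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Logical Methods in Computer Science}, 7(3:20), 2011.

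\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lm_trap}} \label{pf_trap}

\noindent\textbf{Lemma~\ref{lm_trap}.} \emph{If $\sup_{\sigma'_i} \mu_i(\bsigma_{-i},\sigma'_i \mid g) < 1$, then there is a trap for player $i$ at $g$.}

\begin{proof}
We follow the method of~\cite{Martin98}. We use Borel determinacy~\cite{Martin75}: in an infinite two-player win-lose game of perfect information, with countably many moves and a Borel winning set, one of the players has a winning strategy.

Choose a rational $c$ strictly between the supremum and $1$. Let $h$ be a history, and let $\bar r = (r_v)_v$ be a vector indexed by the successors of $\last(h)$. Define $M_h(\bar r) = \max_v r_v$ if $h \in \Hist_i$, and $M_h(\bar r) = \sum_v \sigma_j(h)(v)\, r_v$ if $h \in \Hist_j$ with $j \neq i$.

Players I and II play the following game on pairs $(h,r)$ with $r < 1$, starting from $(g,c)$. Player I announces a vector $\bar r$ of rationals in $[0,1]$ with $M_h(\bar r) \leq r$. Player II chooses a successor $v$ with $r_v < 1$, and the game continues from $(hv,r_v)$. Player I can always announce the zero vector, and player II always has a move since $r < 1$. Player II wins iff the resulting play of $G$ belongs to $W_i$, which is a Borel condition.

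\emph{Player II has no winning strategy.} Suppose that she has one, and fix $\epsilon > 0$. We declare some extensions $h$ of $g$ \emph{alive}. To each of them we attach a finite play of the auxiliary game that follows her strategy and ends in a pair $(h,r(h))$. The history $g$ is alive, with the empty play and $r(g) = c$. We set $r(h) = 0$ for the histories that are not alive.

Let $h$ be alive, $n$ steps after $g$. For each successor $v$, let $b_v$ be the supremum of $r_v$ over the legal announcements to which she answers $v$ after the play attached to $h$. Set $b_v = 0$ if there is no such announcement.

We claim that $M_h(\bar b) \geq r(h)$. Otherwise, by continuity of $M_h$, there is a legal announcement with $r_v > b_v$ whenever $b_v < 1$, and $r_v = 1$ whenever $b_v = 1$. Her answer $v$ satisfies $r_v < 1$, hence $r_v > b_v$, which contradicts the definition of $b_v$.

We declare $hv$ alive iff $b_v > 0$. In that case we choose an announcement with $r_v \geq b_v - \epsilon 2^{-n-1}$ to which she answers $v$, and extend the attached play by those two moves.

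Let $\sigma'_i$ choose, after each alive history of player $i$, a successor that maximizes $b_v$. Under $(\bsigma_{-i},\sigma'_i)$ from $g$, the expectation of $r$ decreases by at most $\epsilon 2^{-n-1}$ at step $n$. It thus remains at least $c - \epsilon$. Since $r \leq 1$, so does the probability of being alive after $n$ steps. Those events decrease with $n$, so the play remains alive forever with probability at least $c-\epsilon$. Such a play results from her winning strategy, so it belongs to $W_i$. For small $\epsilon$, this contradicts the choice of $c$.

\emph{The trap.} Player I therefore has a winning strategy. Let $Z$ be the set of histories that player II can reach against it. Each $h \in Z$ is reached by a unique finite play, which ends in a pair $(h,r(h))$ with $r(h) < 1$. Set $r(h) = 1$ for the other extensions of $g$. For $h \in Z$, the vector $(r(hv))_v$ is then exactly the announcement of player I.

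Property (a) is clear, and (d) holds because his strategy is winning. If $h \in Z \cap \Hist_i$, then $r(hv) \leq r(h) < 1$ for all $v$, which gives (b). Finally, $r$ is a non-negative supermartingale under $\bsigma$, and a play that leaves $Z$ never returns to it. From $h \in Z$, the probability of leaving $Z$ within $n$ steps is thus at most $r(h)$, for every $n$. So the play stays in $Z$ with probability at least $1 - r(h) > 0$, which gives (c).
\end{proof}

\section{Proof of Lemma~\ref{lm_veto}} \label{pf_veto}

\noindent\textbf{Lemma~\ref{lm_veto}.} \emph{For every vector $\bar z$, the following are equivalent: (i) $G$ has a balanced profile with payoff vector $\bar z$; (ii) $G^+$ has an SPE with payoff vector $(\bar z,1)$; (iii) $G^+$ has an NE with payoff vector $(\bar z,1)$. The equivalence also holds when all three profiles are required to have finite memory.}

\begin{proof}
\emph{(i) implies (ii).} Let $\bsigma$ be balanced. At the original vertices, the profile $\bsigma^+$ imitates $\bsigma$, ignoring the new vertices in the history. At a vertex $[uv]$, player $0$ goes to $v$ if the corresponding history of $G$, including the edge $uv$, has positive probability under $\bsigma$. Otherwise, player $0$ goes to $\bot$. The payoff vector is $(\bar z,1)$. If $\bsigma$ has finite memory, then so does $\bsigma^+$: player $0$ runs the memory automata of all the players, and keeps one more bit.

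Player $0$ always gets the payoff $0$, and observers have no move. Let $i$ be another player, and write $f(h) = \mu_i(\bsigma^+ \mid h)$. If $h$ has probability zero and does not end in a terminal, then the play goes on to $\bot$, so $f(h) = 0$.

Let $h \in \Hist_i$ end in a non-terminal vertex $u$. If $h[uv]$ has positive probability, then $f(h[uv]) = f(h)$ because $\bsigma$ is balanced. Otherwise $f(h[uv]) = 0$. Hence $f$ is a non-negative supermartingale under every profile $(\bsigma^+_{-i},\sigma'_i)$, from every history. It equals $1$ on the histories that end in $T_i$. After $h$, player $i$ therefore reaches $T_i$ within $n$ steps with probability at most $f(h)$, for every $n$ and every deviation. So $\bsigma^+$ is an SPE.

\emph{(ii) implies (iii).} Every SPE is an NE.

\emph{(iii) implies (i).} The new observer has payoff $1$, so $T$ is reached almost surely, and no veto is used after a history of positive probability. Erasing the new vertices gives a profile of $G$ with payoff vector $\bar z$, which has finite memory if the NE does.

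Suppose that it is not balanced at some $h \in \Hist_i$ of positive probability. The payoff of player $i$ after $h$ is the average of the payoffs after the successors used at $h$, so one of those is strictly larger. Choosing that successor with probability $1$ at $h$, and changing nothing else, is a profitable deviation in $G^+$. This is a contradiction.
\end{proof}

\end{document}
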